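# A short proof of the risk bound for combining longitudinal models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yang (2012) proved an oracle inequality under squared error loss for adaptive regression by mixing with longitudinal data. It assumes Gaussian errors, uniformly bounded errors of the candidate mean estimates, and covariance estimates within constant factors of the true covariance. Their proof rests on a multivariate inequality for the Hellinger distance. We give a shorter, self-contained proof whose key step is one application of $\log x\le x-1$ with a quadratic test function. Under the same assumptions it yields a smaller constant, with no factor for the number of measurements per subject.

**Keywords:** Adaptive regression by mixing; Kullback-Leibler divergence; Longitudinal data; Model combining; Oracle inequality

## 1 Introduction

A model for repeated measurements specifies both a mean and a within-subject covariance, and the data often support several choices of each. Adaptive regression by mixing (ARM; Yang, 2001) averages the candidates with weights that reflect how well they have predicted. Liu and Yang (2012) extend ARM to longitudinal data. Their main result, Theorem 2 of that paper, concerns Gaussian errors and requires two boundedness conditions. It bounds the squared error risk of ARM by a constant times the sum of $\log K$ and the mean and covariance risks of the best of $K$ candidates.

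Their proof starts from a Kullback-Leibler (K-L) risk bound, obtained by the argument of Barron (1987). The difficulty is to pass from the K-L risk of a normal mixture to the squared error of its mean. They do this in three steps:

1. The K-L divergence is bounded below by the squared Hellinger distance.
2. That distance is bounded below in terms of mean vectors and covariance matrices, by a multivariate extension of a lemma of Yang (2004).
3. The covariance matrix of the mixture is bounded, a calculation they leave implicit.

Several related tools are known. Nishiyama (2020) and Nishiyama and Sason (2020) find sharp lower bounds on the Hellinger distance and the K-L divergence for given means and variances. The transportation inequality of Bobkov and Götze (1999) controls a difference of means once a sub-Gaussian bound has been established; see Jeon *et al.* (2022) for a related statement about predictive distributions. Closest to our key step is the inequality of Cerf and Gorny (2015), which bounds the K-L divergence by two moments when its *second* argument is symmetric. For ARM the symmetric law is the *first* argument, so their inequality does not apply. Direct analyses of exponential weights (Juditsky *et al.*, 2008; Høgsgaard *et al.*, 2026) require a sufficiently high temperature, whereas the ARM weights are fixed by the estimated likelihoods.

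The aim of this note is to replace all three steps by one scalar calculation, based on the identity

$$(1-u+u^2/2)(1+u+u^2/2)=1+u^4/4. \tag{1}$$

No Hellinger distance, mixture covariance matrix or moment generating function is needed. The two quadratics in (1) are borrowed from Catoni (2012), who uses them to define influence functions for mean estimation. We insert one of them in the standard variational bound for the K-L divergence (see, e.g., Nguyen *et al.*, 2010), which takes one line to derive. Our contribution is this choice of test function and the resulting proof.

Section 2 fixes the notation. Section 3 describes the weights and states the risk bounds, and Section 4 contains some closing comments. The appendix gives complete proofs, which use none of the results cited above.

## 2 Problem setup

We observe $m$ independent subjects $(X_i,Y_i)$ with

$$Y_i=f(X_i)+e_i\in\mathbb R^{n_i},\qquad i=1,\dots,m.$$

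Given $X_i$, the error $e_i$ is $N(\mathbf 0,V_i)$ with $V_i$ positive definite. Let $\mathcal F_i$ be the $\sigma$-field generated by $X_i$ and the first $i-1$ subjects.

There are $K$ candidate models, none of which has to be correct. From the first $i-1$ subjects, model $k$ produces a mean estimate $\widehat f_{k,i-1}$ and a covariance parameter estimate $\widehat\alpha_{k,i-1}$. The latter gives a positive definite matrix $\widehat V_{k,i}=\widehat V_i(\widehat\alpha_{k,i-1})$. Both $\widehat f_{k,i-1}(X_i)$ and $\widehat V_{k,i}$ are $\mathcal F_i$-measurable.

Errors in the mean and in the covariance are measured by

$$|x|_V^2=x^TV^{-1}x,\qquad L(\widehat V,V)=\operatorname{tr}\{V(\widehat V^{-1}-V^{-1})\}-\log\det(V\widehat V^{-1}).$$

We write $D(p\|g)=\int p\log(p/g)$ for the K-L divergence, and $A\le B$ when the matrix $B-A$ is nonnegative definite. Combining starts after $m_0$ subjects, where $1\le m_0<m$. From now on the index $i$ runs over $m_0<i\le m$.

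## 3 Combining longitudinal models by ARM

### 3.1 The weights

Let $p_i$ be the density of $N(f(X_i),V_i)$, which is the conditional law of $Y_i$ given $\mathcal F_i$. Let $\widehat q_{k,i}$ be the density of $N(\widehat f_{k,i-1}(X_i),\widehat V_{k,i})$. Starting from $W_{k,m_0+1}=1/K$, define

$$\widehat g_i=\sum_kW_{k,i}\,\widehat q_{k,i},\qquad W_{k,i+1}=W_{k,i}\,\frac{\widehat q_{k,i}(Y_i)}{\widehat g_i(Y_i)}. \tag{2}$$

The weights $W_{k,i}$ sum to one over $k$ and are proportional to $\prod_{m_0<l<i}\widehat q_{k,l}(Y_l)$. They are therefore the weights in equation (5) of Liu and Yang (2012). The combined estimate of $f$ is

$$\bar f_i=\sum_kW_{k,i}\,\widehat f_{k,i-1}.$$

### 3.2 Risk bounds for ARM

We first recall the K-L bound, which is Theorem 1 of Liu and Yang (2012).

**Theorem 1** *In the setting of Section 2,*

$$\sum_iED(p_i\|\widehat g_i)\le\log K+\min_k\sum_iED(p_i\|\widehat q_{k,i}).$$

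For squared error we use their two conditions, each assumed to hold almost surely for all $i$ and $k$.

**Condition 1:** $|f(X_i)-\widehat f_{k,i-1}(X_i)|_{V_i}^2\le\tau$, *where $\tau>0$ is a constant.*

**Condition 2:** $\eta_1V_i\le\widehat V_{k,i}\le\eta_2V_i$, *where $0<\eta_1\le1\le\eta_2<\infty$ are constants.*

**Theorem 2** *In the setting of Section 2, suppose that Conditions 1 and 2 hold, and put $c=\tau+\eta_2$. Then*

$$\sum_iE|f(X_i)-\bar f_i(X_i)|_{V_i}^2\le\frac c{\eta_1}\Big(2\eta_1\log K+\min_k\sum_i\Big[E|f(X_i)-\widehat f_{k,i-1}(X_i)|_{V_i}^2+\eta_1EL(\widehat V_{k,i},V_i)\Big]\Big). \tag{3}$$

*Suppose in addition that the subjects are i.i.d., $V_i=V$, and $m_0=m/2$. Compute the weights (2) with the estimates frozen at $\widehat f_{k,m/2}$ and $\widehat V_k=\widehat V(\widehat\alpha_{k,m/2})$, and let $\tilde f=\sum_k\big(\frac2m\sum_iW_{k,i}\big)\widehat f_{k,m/2}$. Then*

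$$E\|f-\tilde f\|_V^2\le\frac c{\eta_1}\Big(\frac{4\eta_1\log K}m+\min_k\Big[E\|f-\widehat f_{k,m/2}\|_V^2+\eta_1EL(\widehat V_k,V)\Big]\Big), \tag{4}$$

*where $\|h\|_V^2$ is the integral of $|h(x)|_V^2$ with respect to the law of $X_1$.*

Liu and Yang (2012) state (3) and (4) with $(2+\xi)n^*+5\tau/2$ in place of $c$, where $n^*=\max_in_i$ and $\xi=\max\{\eta_2-1,1-\eta_1\}$. Since

$$\tau+\eta_2\le\tau+1+\xi<(2+\xi)n^*+5\tau/2,$$

Theorem 2 implies both parts of their theorem.

A different test function makes the upper bound in Condition 2 unnecessary. We record this as a supplement; it plays no part in the proof of Theorem 2.

**Theorem 3** *If Condition 2 is weakened to $\eta_1V_i\le\widehat V_{k,i}$ and the other assumptions of Theorem 2 are kept, then (3) and (4) hold with $c=1+2\tau$.*

## 4 Concluding remarks

To detect an error in the mean of the mixture, it is enough to look in the direction of that error. This makes the problem one-dimensional and explains why the factor $n^*$ disappears. In that direction, identity (1) lets us work with only the symmetry of the true law and two moments of the mixture.

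We do not claim that the constants are optimal, but growth proportional to $\tau$ is unavoidable in (3). Take $m=m_0+1$, $n_m=1$ and $K=2$, with all variances equal to one and with candidates $f$ and $f+\sqrt\tau$. With $\eta_1=\eta_2=1$, inequality (3) then reads $\tau/4\le2c\log2$.

## Appendix: Proofs of the theorems

**Proof of Theorem 1.** This is the argument of Barron (1987). For each $k$, (2) gives $1\ge W_{k,m+1}=K^{-1}\prod_i\widehat q_{k,i}(Y_i)/\widehat g_i(Y_i)$, and so

$$\sum_i\log\frac{p_i(Y_i)}{\widehat g_i(Y_i)}\le\log K+\sum_i\log\frac{p_i(Y_i)}{\widehat q_{k,i}(Y_i)}.$$

Take expectations, conditioning the $i$-th terms on $\mathcal F_i$. This is legitimate because the negative part of each logarithm is at most the reciprocal ratio, which has mean one. □

The next lemma replaces the three steps listed in the introduction.

**Lemma 1.** *Let $p$ be the $N(\mu,V)$ density. Let $g=\sum_kw_kq_k$ be a mixture of $N(\mu+d_k,S_k)$ densities with $|d_k|_V^2\le\tau$ and $S_k\le\eta_2V$. Then $d=\sum_kw_kd_k$ satisfies*

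$$|d|_V^2\le2c\,D(p\|g),\qquad c=\tau+\eta_2.$$

**Proof.** Put $u(y)=d^TV^{-1}(y-\mu)/c$ and $\psi=1-u+u^2/2$, so that $\psi\ge1/2$. Integrating $\log(g\psi/p)\le g\psi/p-1$ against $p$ gives

$$D(p\|g)\ge\int p\log\psi+\int g\,(1-\psi). \tag{5}$$

Under $p$, the variables $u$ and $-u$ have the same law. By (1), the first integral therefore equals $\frac12\int p\log(1+u^4/4)\ge0$.

For the second integral, we have $\int gu=|d|_V^2/c$ and

$$\int gu^2=\frac1{c^2}\sum_kw_k\big\{(d^TV^{-1}d_k)^2+d^TV^{-1}S_kV^{-1}d\big\}\le\frac{(\tau+\eta_2)|d|_V^2}{c^2}=\frac{|d|_V^2}c,$$

because $(d^TV^{-1}d_k)^2\le|d|_V^2|d_k|_V^2$ and $S_k\le\eta_2V$. Hence $\int g(1-\psi)=\int g(u-u^2/2)\ge|d|_V^2/(2c)$. □

**Proof of Theorem 2.** Lemma 1, applied conditionally on $\mathcal F_i$, gives

$$|f(X_i)-\bar f_i(X_i)|_{V_i}^2\le2c\,D(p_i\|\widehat g_i).$$

The formula for the divergence between two normal laws, together with $\widehat V_{k,i}^{-1}\le\eta_1^{-1}V_i^{-1}$, gives

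$$\begin{aligned}2D(p_i\|\widehat q_{k,i})&=|f(X_i)-\widehat f_{k,i-1}(X_i)|_{\widehat V_{k,i}}^2+L(\widehat V_{k,i},V_i)\\&\le\eta_1^{-1}|f(X_i)-\widehat f_{k,i-1}(X_i)|_{V_i}^2+L(\widehat V_{k,i},V_i).\end{aligned}$$

Substituting these bounds into the two sides of Theorem 1 proves (3).

For (4), note that the joint law of $X_i$ and the first $m/2$ subjects is the same for all $i>m/2$. The frozen estimates thus inherit Conditions 1 and 2 from the case $i=m/2+1$, and (3) applies to them. Since $X_i$ is independent of $\bar f_i$ and of $\widehat f_{k,m/2}$, the squared error risks in (3) are $E\|f-\bar f_i\|_V^2$ and $E\|f-\widehat f_{k,m/2}\|_V^2$. Finally $\tilde f=\frac2m\sum_i\bar f_i$, so convexity gives $\|f-\tilde f\|_V^2\le\frac2m\sum_i\|f-\bar f_i\|_V^2$. Multiplying (3) by $2/m$ proves (4). □

**Proof of Theorem 3.** The constant $\eta_2$ entered only through Lemma 1. It therefore suffices to prove that lemma with $c=1+2\tau$ and arbitrary positive definite $S_k$.

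Define $u$ as before with this $c$, and apply (5) with $\psi=\exp(-u-u^2/2)$. Put $a=|d|_V^2/c$ and $b=\tau a/c$. Since $|d|_V^2\le\tau$, we have $0\le b\le a<1$. Also $\int p\log\psi=-a/(2c)$.

Under $q_k$ the variable $u$ is normal, say $N(a_k,v_k)$, where $\sum_kw_ka_k=a$ and $a_k^2\le b$. Let $z_k=(1+a_k)/\sqrt{1+v_k}$. Evaluating the Gaussian integral and using $z^2\le e^{z^2-1}$, we obtain

$$\int q_k\psi=\frac{z_ke^{(1-z_k^2)/2}}{1+a_k}\le\frac1{1+a_k}=\frac{1-a_k}{1-a_k^2}\le\frac{1-a_k}{1-b}.$$

Averaging over $k$ gives $\int g(1-\psi)\ge(a-b)/(1-b)\ge a-b$. By (5),

$$D(p\|g)\ge a-\frac{\tau a}c-\frac a{2c}=\frac a2=\frac{|d|_V^2}{2c}.\qquad\square$$

## References

1. Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* (T. M. Cover and B. Gopinath, eds.), 85-91. Springer, New York.
2. Bobkov, S. G., and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, **163**, 1-28.
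3. Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **48**, 1148-1185.
4. Cerf, R., and Gorny, M. (2015). A lower bound on the relative entropy with respect to a symmetric probability. *Electronic Communications in Probability*, **20**. arXiv:1407.0836.
5. Høgsgaard, M. M., Rebeschini, P., and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
6. Jeon, H. J., Zhu, Y., and Van Roy, B. (2022). An information-theoretic framework for supervised learning. arXiv:2203.00246.
7. Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *The Annals of Statistics*, **36**, 2183-2206.
8. Liu, S., and Yang, Y. (2012). Combining models in longitudinal data analysis. *Annals of the Institute of Statistical Mathematics*, **64**, 233-254.
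9. Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, **56**, 5847-5861.
10. Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.
11. Nishiyama, T., and Sason, I. (2020). On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, **22**, 563.
12. Yang, Y. (2001). Adaptive regression by mixing. *Journal of the American Statistical Association*, **96**, 574-588.
13. Yang, Y. (2004). Combining forecasting procedures: some theoretical results. *Econometric Theory*, **20**, 176-222.
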